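# Why Hellinger? The Divergences That Admit Horizon-Free Imitation Learning under Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under misspecification, next-token prediction amplifies the best-in-class error by a factor that grows with the horizon $H$. Rohatgi et al. (2025) showed that this is statistically avoidable: in squared Hellinger distance, the $\rho$-estimator attains a constant approximation factor from offline data, without knowing the dynamics. We ask how much of this conclusion depends on Hellinger distance, and answer the question for every $f$-divergence.

**(1)** The optimal factor for proper offline imitation is either $\Theta(1)$, or $\Theta(H)$, or infinite. When finite, it is $\Theta(\min\{H,\ell\})$, where $\ell$ counts the consecutive dyadic scales on which the divergence is nearly linear. **(2)** Learners that use only trajectory likelihood ratios, such as maximum likelihood and the $\rho$-estimator, can attain a finite factor if and only if the divergence is equivalent to squared Hellinger distance. **(3)** No proper learner can serve two inequivalent divergences, but one improper learner is horizon-free simultaneously for all divergences with $\ell<\infty$ and a given doubling constant. Our learners need a number of trajectories logarithmic in the size of the policy class.

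## 1 Introduction

In offline imitation learning, a learner observes $n$ trajectories of an expert $\pi^\star$ in an unknown Markov decision process (MDP) and tries to reproduce their law using a policy class $\Pi$. When $\pi^\star\in\Pi$, behavior cloning with the logarithmic loss does so with no dependence on the horizon $H$ (Foster et al., 2024). When $\pi^\star\notin\Pi$, it can amplify the best-in-class error by a factor of $H$. Rohatgi et al. (2025, Theorem 3.1) showed that the $\rho$-estimator of Baraud and Birgé (2018) avoids this loss. With probability $1-\delta$,
$$
D_{\mathsf H}^2(P^{\pi^\star},P^{\hat\pi})\lesssim \min_{\pi\in\Pi}D_{\mathsf H}^2(P^{\pi^\star},P^{\pi})+\frac{\log(|\Pi|/\delta)}{n}. \tag{1}
$$

The proof relies on a cancellation. The $\rho$-estimator uses only likelihood ratios, and the unknown transition probabilities drop out of these. As Rohatgi et al. remark, the Scheffé tournament does not share this property. So (1) might express a general fact about imitation learning, or it might be peculiar to one distance.

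### 1.1 The Choice of Divergence under Misspecification

The distinction matters because different rewards call for different divergences. For $p\ge1$, let
$$
D_p(P,Q)=\sum \frac{P+Q}{2}\left|\frac{P-Q}{P+Q}\right|^p .
$$
Then $D_1$ is total variation, and $D_2\le D_{\mathsf H}^2\le 2D_2$. For any trajectory reward $r$, Hölder's inequality gives
$$
|\mathbb E_Pr-\mathbb E_Qr|\le 2\,\|r\|_{L^{p/(p-1)}((P+Q)/2)}\;D_p(P,Q)^{1/p}.
$$
Small $p$ suits rewards that are merely bounded, $p=2$ suits rewards of small variance, and large $p$ suits rewards carried by rare events. The learner never sees the reward.

Converting (1) into a bound for $D_p$ turns a best-in-class error $\varepsilon$ into $\varepsilon^{\min\{p/2,\,2/p\}}$. This gives no finite approximation factor unless $p=2$.

### 1.2 Our Question: Agnostic Guarantees for General Divergences

For an $f$-divergence $D_f$, write $\mathrm{OPT}_f=\min_{\pi\in\Pi}D_f(P^{\pi^\star},P^\pi)$. We seek guarantees of the form
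$$
D_f(P^{\pi^\star},P^{\hat\pi})\le C\cdot \mathrm{OPT}_f+\gamma, \tag{2}
$$
where $\gamma\to0$ as $n\to\infty$ at a rate independent of the state space. *For which $f$ can $C$ be independent of the horizon, and what must the learner look at to achieve this?*

### 1.3 Contributions

The answer depends on a doubling condition, which we call *regularity*, and on an index $\ell\in\mathbb N\cup\{\infty\}$. Both are defined in Section 2.1. The table gives the optimal factor as a function of $H$, for fixed $f$.

| Divergence | Examples | Likelihood-ratio learners | All proper learners |
|---|---|---|---|
| Equivalent to $D_{\mathsf H}^2$ | Jensen–Shannon, $D_2$ | $\Theta(1)$ | $\Theta(1)$ |
| Any other regular one with $\ell<\infty$ | $D_p$ for $p\ne1,2$ | $\infty$ | $\Theta(1)$ |
| Regular with $\ell=\infty$ | $D_1$ | $\infty$ | $\Theta(H)$ |
| Not regular | KL, $\chi^2$ | $\infty$ | $\infty$ |

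**The optimal factor for every divergence (Sections 3 and 4).** For regular $f$, a proper learner attains the factor $O(\min\{H,\ell\})$ with a horizon-free statistical error. No learner, proper or improper, does better. For the distance $D_p^{1/p}$ the optimal factor is $\Theta(\min\{H,p^2/(p-1)\})$, with absolute constants.

**A characterization of Hellinger distance (Section 5).** The method behind (1) extends to no inequivalent divergence, even when $H=1$. The horizon-free guarantees in the second row of the table require information that likelihood ratios discard.

**One policy for many divergences (Section 6).** We combine $O(\log n)$ members of $\Pi$ into a single policy that competes, in each divergence, with the member of $\Pi$ that is best for that divergence.

All of these results are information-theoretic. Our learners are not computationally efficient.

## 2 Problem Setting: Imitation Learning in an $f$-Divergence

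**Trajectories.** The state and action spaces are finite but arbitrarily large. For a trajectory $o=(s_1,a_1,\dots,s_H,a_H)$, let $\pi(o)$ be the product of the action probabilities of a policy $\pi$. Let $\mu(o)$ be the product of the initial and transition probabilities of an environment $\mu$. Running $\pi$ in $\mu$ gives the law $\pi\mu$. In the true environment we write this law as $P^\pi$, and we set $P^\star=P^{\pi^\star}$.

Our upper bounds allow policies and environments to depend on the whole history. The set of environments is then convex, because a mixture can be run by picking one component at the start. Our lower bounds use MDPs whose states record the history.

**Learners.** A learner receives $\Pi$ and $n$ i.i.d. trajectories from $P^\star$. It is *proper* if it outputs a member of $\Pi$.

**Definition 2.1.** A factor $C\ge1$ is *achievable* at horizon $H$ if, for every $k$ and $\gamma>0$, there is an $n$ with the following property. For all state and action spaces and all classes with $|\Pi|\le k$, some learner satisfies (2) with probability at least $2/3$, for every MDP and every expert. We write $C_H(f)$ for the infimum of the factors achievable by proper learners.

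### 2.1 Two Parameters of a Divergence

Let $f:(0,\infty)\to\mathbb R$ be convex and not affine, with $f(1)=0$. Put $\varphi(a,b)=bf(a/b)$ and $g(x)=\varphi(1+x,1-x)$, and define $g(\pm1)$ by limits. Then $g$ is convex and
$$
D_f(P,Q)=\sum\frac{P+Q}{2}\,g\!\left(\frac{P-Q}{P+Q}\right).
$$
Adding a linear function to $g$ does not change $D_f$. We therefore normalize so that $g'(0+)=-g'(0-)$, which makes $g\ge0$. The *profile* of $f$ is $\Phi(x)=\max\{g(x),g(-x)\}$. Two divergences are *equivalent* if each is at most a constant times the other.

**Definition 2.2.** The divergence is *$K$-regular* if
$$
g(y)\le K g(x)\qquad\text{for all }x,y\in[-1,1]\text{ with }|y|\le2|x|. \tag{3}
$$
It is *regular* if this holds for some $K$. In that case its *linearity index* is
$$
\ell=\min\left\{k\ge1:\ 2^k\Phi(2^{-k}t)\le\tfrac12\Phi(t)\ \text{ for all }t\in(0,1]\right\},
$$
with $\ell=\infty$ if there is no such $k$.

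The slope $\Phi(t)/t$ is nondecreasing, and $\ell$ is the number of halvings of $t$ that guarantees a halving of the slope. Three examples:

- For $D_p$, we have $K=2^p$ and $\ell=\lceil1/(p-1)\rceil$.
- For $D_{\mathsf H}^2=\sum(\sqrt P-\sqrt Q)^2$, we have $g(x)=2-2\sqrt{1-x^2}$ and $\ell=1$.
- The function $g(x)=|x|/\log(e/|x|)$ is regular and has no corner at zero, yet $\ell=\infty$.

Statistical errors are expressed through
$$
\omega_\Phi(u)=\sup\{\mathbb E\,\Phi(V):\ |V|\le1,\ \mathbb EV^2\le u\}.
$$
This function is concave and nondecreasing, and it vanishes at zero. For $D_p$ and $u\le1$, it equals $u^{\min\{1,p/2\}}$. The notation $\lesssim_K$ hides constants that depend only on $K$.

## 3 A Learner with the Optimal Factor for Every Regular Divergence

**Theorem 3.1.** Let $f$ be $K$-regular. For every finite $\Pi$, every $n$ and every $\delta\in(0,1)$, there is a proper learner such that, for every environment and expert, with probability at least $1-\delta$,
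$$
D_f(P^\star,P^{\hat\pi})\lesssim_K\min\{H,\ell\}\cdot\mathrm{OPT}_f+\omega_\Phi\!\left(\frac{\log(4|\Pi|/\delta)}{n}\right).
$$

For Hellinger distance this recovers (1). For each $D_p$ with $1<p<\infty$, it gives a constant factor at every horizon.

The dependence on $n$ cannot be improved. Two policies that toss coins with means $\pm V$ in a random context $V$ have $D_f\asymp\mathbb E\,\Phi(V)$ and $D_{\mathsf H}^2\le2\mathbb EV^2$. They cannot be told apart when $\mathbb EV^2\ll1/n$.

**Proof overview.** A policy determines a trajectory law only once the environment is fixed, so each policy corresponds to a convex set of laws. The divergence between two policies in a common environment is *linear* in that environment. Hence the hypothesis "the data are close to $\pi'$ in some environment where $\pi$ is far from $\pi'$" is also convex, and Le Cam's tests apply to it.

It remains to bound how far a change of environment can conceal a change of policy. Pick one of two policies and one of two environments at random, and track the posterior mean of each choice along the trajectory. The first moves only at actions and the second only at transitions. The first is therefore a martingale transform of their sum, and the approximation factor is controlled by the size of that transform. See Appendix C.

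## 4 Limits of Offline Imitation

### 4.1 A Matching Lower Bound

**Theorem 4.1.** If $f$ is $K$-regular, every factor achievable at horizon $H$ satisfies $C\gtrsim_K\min\{H,\ell\}$. This holds for improper learners, with two policies and two actions.

Thus no $f$-divergence has an intermediate optimal factor such as $\sqrt H$ or $\log H$.

The amplification comes from the unknown transitions. In autoregressive generation, the whole output can be treated as one action, and Theorem 3.1 with $H=1$ gives a constant factor for every regular $f$. In the hard instance, the expert has advance knowledge of the transitions and uses it slightly. This makes the dynamics appear different from what they are.

### 4.2 Regularity Is Necessary

**Theorem 4.2.** If $f$ is not regular, then $C_H(f)=\infty$ for every $H\ge1$.

### 4.3 The Power Family

For $D_p$ we can also track the dependence on $K=2^p$.

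**Corollary 4.3.** Uniformly over $H\ge1$ and $1\le p<\infty$,
$$
C_H(D_p)^{1/p}\asymp\min\left\{H,\frac{p^2}{p-1}\right\}.
$$

Error amplification therefore returns at both ends of the family.

## 5 Likelihood Ratios Single Out Hellinger Distance

A *likelihood-ratio learner* is a proper learner that depends on the data only through the numbers $\pi(o^i)/\pi'(o^i)$ for $\pi,\pi'\in\Pi$ and $i\le n$. It may use the description of $\Pi$ freely. Log-loss behavior cloning, the $\rho$-estimator, and their cross-validated combination in Rohatgi et al. (2025) are all of this form.

**Theorem 5.1.** For any $H\ge1$, likelihood-ratio learners achieve a finite factor for $D_f$ if and only if $D_f$ is equivalent to $D_{\mathsf H}^2$.

The proof shows that such a learner must treat a discrepancy of size $s$ on mass $u$ as interchangeable with one of size $t$ on mass $v$, when $us^2\asymp vt^2$. Only a quadratic profile is compatible with this.

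## 6 One Policy for Many Divergences

The learner in Theorem 3.1 must be told the divergence. For proper learners this is unavoidable.

**Proposition 6.1.** Let $D_{f_1}$ and $D_{f_2}$ be regular and inequivalent. For every $C$, there is an instance with $H=1$ in which no $\pi\in\Pi$ satisfies $D_{f_i}(P^\star,P^\pi)\le C\cdot\mathrm{OPT}_{f_i}$ for both $i=1,2$.

An improper learner does not have to choose.

**Theorem 6.2.** For every $K\ge2$, finite $\Pi$, $n$ and $\delta\in(0,1)$, there is a learner with the following guarantee for every environment and expert. With probability at least $1-\delta$, its output satisfies
$$
D_f(P^\star,P^{\hat\pi})\lesssim_K\min\{\ell,\log(2n)\}^2\cdot\mathrm{OPT}_f+\log(2n)\,\omega_\Phi\!\left(\frac{\log(4n|\Pi|/\delta)}{n}\right)
$$
simultaneously for all $K$-regular $f$.

Nothing in this bound depends on $H$, and the policy attaining $\mathrm{OPT}_f$ may change with $f$.

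**Overview of the construction.** For each dyadic scale $t$, we select a member of $\Pi$ that controls relative errors larger than $t$. We start from the coarsest selection and add the differences between consecutive selections, each truncated at its own scale.

Truncating trajectory probabilities directly would not produce a policy. We use an online truncation that preserves normalization at every step and needs no knowledge of the dynamics. The resulting history-dependent policy evaluates $O(\log n)$ members of $\Pi$ per step. See Appendix E.

## 7 Conclusion

Horizon-free imitation under misspecification is possible well beyond Hellinger distance. What is special about Hellinger distance is that likelihood ratios suffice. Three questions remain open.

- *The cost of simultaneity.* Can $\ell^2$ in Theorem 6.2 be reduced to $\min\{H,\ell\}$ at a comparable sample size?
- *Irregular divergences.* Theorem 4.2 concerns proper learners. Which irregular divergences can improper learners handle?
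- *Computation.* Do our tests have efficient counterparts for autoregressive linear models?

# Part I: Additional Discussion

## A Additional Related Work

**Imitation learning under misspecification.** The closest work is Rohatgi et al. (2025), which supplies the first row of our table. Jiang et al. (2026) determine the best Hellinger factor for efficient proper learning of binary autoregressive linear models. Xu et al. (2026) obtain a horizon-free approximation term in joint KL and observe that horizon dependence can be induced by the metric. KL has an infinite factor in our setting because we allow zero probabilities, an obstruction noted by Rohatgi et al. (2025, Appendix B). Zhang et al. (2026) study reward-dependent limits of offline imitation.

**Robust density estimation.** Constant factors in total variation are classical when the candidate distributions are known (Devroye and Lugosi, 2001; Bousquet et al., 2019), and Baraud (2021) treats further losses. The Scheffé-type tests in this literature integrate against the candidates, which here would require the dynamics. Selection from pairwise robust tests goes back to Le Cam (1986) and Birgé (2006). Hiding structure in a large domain is a standard lower-bound device, also used by Bousquet et al.

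**Martingales and interpolation.** Pairs of martingales that move alternately are the bi-martingales of Aumann and Hart (1986). Doubling and $\ell<\infty$ are the $\Delta_2$ and $\nabla_2$ conditions of Orlicz space theory, imposed near zero. Their role in martingale inequalities is classical, as is the double-or-nothing martingale in Appendix D.1. Lemma E.1 is a variant of Gundy's (1968) decomposition in which one construction must work in every environment. The telescoping in Lemma E.2 follows the fundamental lemma of real interpolation (Bergh and Löfström, 1976).

# Part II: Proofs

## B Supporting Results

A *$K$-gauge* is a nonzero, continuous, even, convex function $\Psi:[-1,1]\to[0,\infty)$ that vanishes at zero and satisfies (3). Convexity forces $K\ge2$. Define
$$
\varphi_\Psi(a,b)=\frac{a+b}{2}\Psi(x)=\frac{|a-b|}{2}\cdot\frac{\Psi(x)}{x},\qquad x=\frac{|a-b|}{a+b}, \tag{4}
$$
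with $\varphi_\Psi(a,a)=0$. Let $D_\Psi(P,Q)=\sum_o\varphi_\Psi(P(o),Q(o))$, which is symmetric and jointly convex. If $f$ is $K$-regular, its profile is a $K$-gauge and $D_f\le D_\Phi\le KD_f$. We repeatedly use that $\Psi(x)/x$ is nondecreasing on $(0,1]$.

The next two lemmas are quoted from the literature.

**Lemma B.1** (Le Cam, 1986, Section 16.4). Let $\mathcal P,\mathcal Q$ be convex sets of distributions on a finite set, with $D_{\mathsf H}^2(P,Q)\ge u$ for all $P\in\mathcal P$ and $Q\in\mathcal Q$. There is a test between them, based on $n$ i.i.d. samples, whose error probability is at most $e^{-nu/2}$ under every member of either set.

**Lemma B.2.** For a martingale $M_0,\dots,M_N$, let $M^*=\max_j|M_j|$ and $S(M)^2=M_0^2+\sum_j(M_j-M_{j-1})^2$.

1. (Burkholder, Davis and Gundy, 1972.) If $F:[0,\infty)\to[0,\infty)$ is convex, $F(0)=0$ and $F(2t)\le KF(t)$, then $\mathbb EF(M^*)\asymp_K\mathbb EF(S(M))$.
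2. (Burkholder, 1984.) For $1<p<\infty$, the sum of any fixed subset of the increments has $L^p$ norm at most $(\max\{p,\frac p{p-1}\}-1)\|M_N\|_p$.

We also need a triangle inequality that holds pointwise, for all gauges at once.

**Lemma B.3.** For $a_0,a_1,a_2,a_3\ge0$ there is $i\in\{1,2,3\}$ such that, for every $K$ and every $K$-gauge $\Psi$,
$$
\varphi_\Psi(a_0,a_3)\le K^3\varphi_\Psi(a_{i-1},a_i).
$$
In particular, $D_\Psi(P,R)\le K^3(D_\Psi(P,Q)+D_\Psi(Q,R))$.

**Proof.** Assume $a_0\ne a_3$ and let $x=|a_0-a_3|/(a_0+a_3)$. The three intervals with endpoints $a_{i-1},a_i$ cover the interval with endpoints $a_0,a_3$. So one of them meets it in an interval $[c,c']$ of length at least $|a_0-a_3|/3$. Since $c+c'\le2(a_0+a_3)$, we have $(c'-c)/(c'+c)\ge x/6$. Enlarging an interval increases both factors on the right of (4). Hence
$$
\varphi_\Psi(a_{i-1},a_i)\ge\varphi_\Psi(c,c')\ge(a_0+a_3)\Psi(x/6)\ge K^{-3}\varphi_\Psi(a_0,a_3).\qquad∎
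$$

## C Proof of Theorem 3.1

### C.1 Step 1: A Martingale Inequality

For a filtration $\mathcal F_0\subset\dots\subset\mathcal F_{2H}$ and a random variable $Z$, write $Z_j=\mathbb E[Z\mid\mathcal F_j]$ and
$$
\mathcal TZ=\sum_{h=1}^H(Z_{2h}-Z_{2h-1}).
$$
The operator $\mathcal T$ is linear and is a contraction on $L^2$. We say that $\Psi$ *dominates* $\Phi$ if $\Psi\ge\Phi$ and
$$
\mathbb E\,\Phi(|\mathcal TZ|\wedge1)\le\mathbb E\,\Psi(Z)
$$
for every such filtration and every $Z$ with $|Z|\le1$. Finally, define
$$
\Phi^+(t)=\sum_{i\ge0}2^i\Phi(2^{-i}t).
$$
If $\Phi$ is a $K$-gauge and $\Phi^+(1)<\infty$, then $\Phi^+$ is also a $K$-gauge.

**Lemma C.1.** There is $c_K\ge1$ such that every $K$-gauge $\Phi$ is dominated by $c_KH\Phi$ and by $c_K\Phi^+$. Moreover, $\Phi^+\le2\ell\Phi$ when $\ell<\infty$.

**Proof.** Let $F(t)=\int_0^t\frac{\Phi(s\wedge1)}{s\wedge1}\,ds$. This function is convex and satisfies $F(2t)\le KF(t)$. On $[0,1]$ we have $\Phi(t)/K\le\Phi(t/2)\le F(t)\le\Phi(t)$. Deleting increments can only decrease the square function, so two applications of Lemma B.2(1) give
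$$
\mathbb E\,\Phi(|\mathcal TZ|\wedge1)\lesssim_K\mathbb E\,\Phi(Z^*).
$$
By Jensen's inequality, $\mathbb E\,\Phi(Z^*)\le\sum_j\mathbb E\,\Phi(Z_j)\le(2H+1)\mathbb E\,\Phi(Z)$. This proves the first claim.

For the second, Doob's inequality applied to $Z\mathbf 1\{|Z|>s\}$ gives $\Pr(Z^*>2s)\le s^{-1}\mathbb E[|Z|\mathbf 1\{|Z|>s\}]$. Summing over $s=\frac14,\frac18,\dots$,
$$
\mathbb E\,\Phi(Z^*)\le\sum_s\Phi(4s)\Pr(Z^*>2s)\le K^2\,\mathbb E\Big[|Z|\sum_{s<|Z|}\frac{\Phi(s)}s\Big]\le K^2\,\mathbb E\,\Phi^+(Z).
$$
The last step holds because the values of $s$ below $|Z|$, in decreasing order, are at most $|Z|,|Z|/2,|Z|/4,\dots$.

Finally, the terms $2^i\Phi(2^{-i}t)$ are nonincreasing in $i$ and at least halve every $\ell$ steps. Their sum is at most $2\ell\Phi(t)$. ∎

### C.2 Step 2: Changing the Environment

For an environment $\nu$, let
$$
d_\nu(\pi,\pi')=D_\Phi(\pi\nu,\pi'\nu)=\sum_o\nu(o)\,\varphi_\Phi(\pi(o),\pi'(o)).
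$$
This is linear in $\nu$.

**Lemma C.2.** Let $\Phi,\Psi$ be $K$-gauges, with $\Psi$ dominating $\Phi$. Suppose that policies $\pi_\pm$, environments $\mu_\pm$ and trajectory laws $Q_\pm$ satisfy $D_\Psi(Q_\pm,\pi_\pm\mu_\pm)\le r$ and $D_{\mathsf H}^2(Q_+,Q_-)\le u$. Then
$$
d_{\mu_+}(\pi_+,\pi_-)\le8K^5(r+\omega_\Phi(u)).
$$

**Proof.** Draw independent uniform signs $\xi,\zeta$ and run $\pi_\xi$ in $\mu_\zeta$. The trajectory has law $\bar P=\frac14(\pi_++\pi_-)(\mu_++\mu_-)$. Let $\mathcal F_j$ be generated by the first $j$ entries of $(s_1,a_1,\dots,s_H,a_H)$. By Bayes' rule,
$$
X_j:=\mathbb E[\xi\mid\mathcal F_j]=\frac{\pi_+-\pi_-}{\pi_++\pi_-},\qquad Y_j:=\mathbb E[\zeta\mid\mathcal F_j]=\frac{\mu_+-\mu_-}{\mu_++\mu_-},
$$
where the products are taken over the revealed prefix. Both martingales start at zero. The first changes only at even $j$, and the second only at odd $j$. Let $X,Y$ be their final values and put $Z=(X+Y)/2$. Then $X=2\mathcal TZ$.

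The laws $P_\pm=\pi_\pm\mu_\pm$ equal $(1\pm X)(1\pm Y)\bar P$. Hence $|P_+-P_-|=4|Z|\bar P$ and $P_++P_-\le4\bar P$. By (4), every gauge $\Gamma$ satisfies
$$
\varphi_\Gamma(P_+(o),P_-(o))\ge2\bar P(o)\,\Gamma(Z(o)). \tag{5}
$$

At each $o$, apply Lemma B.3 to $P_+(o),Q_+(o),Q_-(o),P_-(o)$. Let $E$ be the set of $o$ where the middle pair is selected. Write $Z=Z'+Z''$ with $Z''=Z\mathbf 1_E$. Using (5) with $\Gamma=\Psi$ off $E$, and with the $4$-gauge $\Gamma(x)=x^2$ on $E$, gives
$$
\mathbb E\,\Psi(Z')\le K^3r,\qquad\mathbb E(Z'')^2\le32u.
$$
Domination gives $\mathbb E\,\Phi(|\mathcal TZ'|\wedge1)\le K^3r$. The $L^2$ contraction gives $\mathbb E\,\Phi(|\mathcal TZ''|\wedge1)\le\omega_\Phi(32u)\le32\,\omega_\Phi(u)$. Since $|X|\le1$ and $|X|\le4\max\{|\mathcal TZ'|,|\mathcal TZ''|\}$,
$$
d_{\mu_+}(\pi_+,\pi_-)=\mathbb E[(1+Y)\Phi(X)]\le2K^2\big(K^3r+32\,\omega_\Phi(u)\big).
$$
The claim follows because $K\ge2$. ∎

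### C.3 Step 3: Selecting a Policy

**Proposition C.3.** Let $\Phi,\Psi$ be $K$-gauges, with $\Psi$ dominating $\Phi$, and let $\alpha=2\log(4|\Pi|/\delta)/n$. There is a proper learner such that, with probability at least $1-\delta$,
$$
D_\Phi(P^\star,P^{\hat\pi})\le50K^8\Big(\min_{\pi\in\Pi}D_\Psi(P^\star,P^\pi)+\omega_\Phi(\alpha)\Big).
$$

**Proof.** For $j\ge0$ let $r_j=2^j\omega_\Phi(\alpha)$, and define
$$
\begin{aligned}
\mathcal N_j(\pi)&=\{Q:\ D_\Psi(Q,\pi\nu)\le r_j\text{ for some }\nu\},\\
\mathcal A_j(\pi,\pi')&=\{Q:\ D_\Psi(Q,\pi'\nu)\le r_j\text{ and }d_\nu(\pi,\pi')\ge24K^5r_j\text{ for some }\nu\}.
\end{aligned}
$$
Each set is the projection of a convex set of pairs $(Q,\nu)$, so each is convex.

The two sets are at squared Hellinger distance at least $2^j\alpha$. Otherwise Lemma C.2, with $\pi_+=\pi'$, would give $24K^5r_j\le8K^5(r_j+\omega_\Phi(2^j\alpha))\le16K^5r_j$. Lemma B.1 therefore provides a test between them with error probability at most $(\delta/(4|\Pi|))^{2^j}$.

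Say that $\pi$ is *rejected at level $j$* if, for some $\pi'$, this test favors $\mathcal A_j(\pi,\pi')$. An empty alternative is never favored, and all alternatives are empty for large $j$. Let $J(\pi)$ be the least $j\ge0$ such that $\pi$ is not rejected at any level $j'\ge j$. The learner outputs a minimizer $\hat\pi$ of $J$.

Let $\bar\pi$ attain $\varepsilon=\min_\pi D_\Psi(P^\star,P^\pi)$, and let $j^\star$ be the least $j$ with $r_j\ge\varepsilon$. Let $\mu$ be the true environment. Two events matter.

- For all $j\ge j^\star$ we have $P^\star\in\mathcal N_j(\bar\pi)$. A union bound gives $J(\bar\pi)\le j^\star$, except with probability $\delta/3$.
- If $d_\mu(\pi,\bar\pi)\ge24K^5r_{j^\star}$, then $P^\star\in\mathcal A_{j^\star}(\pi,\bar\pi)$. All such $\pi$ are rejected at level $j^\star$, except with probability $\delta/4$.

When both hold, $J(\hat\pi)\le j^\star$, and so $d_\mu(\hat\pi,\bar\pi)<24K^5r_{j^\star}$. Lemma B.3 and $\Phi\le\Psi$ give $D_\Phi(P^\star,P^{\hat\pi})\le K^3(\varepsilon+24K^5r_{j^\star})$. Finally, $r_{j^\star}\le2\varepsilon+\omega_\Phi(\alpha)$. ∎

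**Proof of Theorem 3.1.** By Lemma C.1, the gauge $\Psi=2c_K\min\{H,\ell\}\Phi$ dominates $\Phi$. Apply Proposition C.3 and use $D_f\le D_\Phi\le KD_f$. ∎

## D Proofs from Sections 4 and 5

A hard instance for one horizon extends to longer horizons by appending steps on which all policies agree.

Two of the proofs use *hidden labels*. The initial state $i$ is uniform on $[M]$. Labels from a fixed finite set are assigned to $[M]$ uniformly at random, subject to prescribed rational frequencies. The rest of the trajectory depends on $i$ only through its label.

With probability $1-O(n^2/M)$, the sampled initial states are distinct. Their labels are then a sample without replacement, independent of the states. So as $M\to\infty$, the data law averaged over assignments is within $o(1)$ in total variation of the law in which each trajectory draws a fresh independent label.

### D.1 Proof of Theorem 4.1

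Let $N=2H-1$, and let $c$ be uniform on $\{\pm1\}^N$. Let $V(c)\in[-\frac12,\frac12]$ be odd in $c_1$. Define
$$
V_j=\mathbb E[V\mid c_{1:j}],\qquad L=\prod_{j\text{ odd}}\frac{1+V_j}{1+V_{j-1}},
$$
and note that $V_0=0$.

**Lemma D.1.** If $f$ is $K$-regular and $C$ is achievable at horizon $H$, then
$$
\mathbb E\,\varphi_\Phi(1+V,L)\le K^4C\;\mathbb E\,\varphi_\Phi(1+V,1).
$$

**Proof.** The state at step $h$ is $(i,c_{1:2h-2})$, with $i$ uniform on $[M]$. The policy chooses the odd bits and the environment chooses the even bits. Let $Q$ be the law of $c$ with density $1+V$. Take $\Pi=\{\pi_0,\pi_1\}$, where $\pi_0$ is uniform and $\pi_1$ draws each odd bit from its conditional law under $Q$. Thus $\pi_1/\pi_0=L$.

*Instance A.* The environment draws each even bit from its conditional law under $Q$, and the expert is $\pi_1$. Here $\mathrm{OPT}_f=0$, and the bits have law $Q$ independently of $i$.

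*Instance B.* Each $i$ has a hidden label in $\{\pm1\}^{H-1}$, and all labels are equally frequent. The environment reads the even bits from the label. Given the label, the expert draws the odd bits with density $1+V$, which is a valid density because $V$ is odd in $c_1$. For every assignment of labels,
$$
D_\Phi(P^\star,P^{\pi_0})=\mathbb E\,\varphi_\Phi(1+V,1),\qquad D_\Phi(P^\star,P^{\pi_1})=\mathbb E\,\varphi_\Phi(1+V,L).
$$

Fix $\gamma>0$ and the corresponding $n$. With fresh labels, B generates the same data as A. So for large $M$, the two data laws are at total variation distance less than $1/3$. For some assignment, the learner run on B therefore has probability more than $1/3$ of returning a policy that satisfies (2) in A. Hence some policy $\hat\pi$ satisfies (2) in both instances.

Jensen's inequality and convexity give $\Phi(D_1)\le D_\Phi\le\Phi(1)D_1$. In A, it follows that $D_1(P^{\hat\pi},P^{\pi_1})\le\Phi^{-1}(K\gamma)$ for small $\gamma$. Each value of each even bit has conditional probability at least $1/6$ in A, so $\mu_B\le6^H\mu_A$. In B, we thus have
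$$
D_\Phi(P^{\hat\pi},P^{\pi_1})\le6^H\Phi(1)\,\Phi^{-1}(K\gamma),\qquad D_\Phi(P^\star,P^{\hat\pi})\le K\big(C\,D_\Phi(P^\star,P^{\pi_0})+\gamma\big).
$$
Combine these by Lemma B.3 and let $\gamma\to0$. ∎

**Proof of Theorem 4.1.** For $t\in(0,1]$, take $V=\frac t2c_1\mathbf 1\{c_2=\dots=c_N=1\}$. Then
$$
\mathbb E\,\varphi_\Phi(1+V,1)\le2^{1-N}\Phi(t).
$$

For $1\le i\le H-1$, put $j=N-2i$ and consider the event $c_1=\dots=c_j=1$, $c_{j+1}=-1$. These events are disjoint and have probabilities $2^{-N-1}4^i$. On the $i$-th event, $V=0$ and every factor of $L$ is at least one. The $j$-th factor is at least $(1+z)/(1+z/2)$, where $z=4^{-i}t/2$. Hence $(L-1)/(L+1)\ge z/8$, and
$$
\mathbb E\,\varphi_\Phi(1+V,L)\ge K^{-4}2^{-N-1}\sum_{i=1}^{H-1}4^i\Phi(4^{-i}t).
$$

Let $k=\min\{H-1,\lfloor(\ell-1)/2\rfloor\}$. Since $2k<\ell$, some $t$ satisfies $4^k\Phi(4^{-k}t)>\Phi(t)/2$. By monotonicity, each of the first $k$ terms of the sum then exceeds $\Phi(t)/2$. Lemma D.1 gives $C\ge k/(8K^8)$. Together with $C\ge1$, this proves the theorem. ∎

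### D.2 Proof of Theorem 4.2

Suppose that proper learners achieve a finite factor $C$ at $H=1$. We show that $f$ is regular. The actions are $+,-,0$.

**Boundedness.** Let $\pi_\pm$ play $\pm$ with probability $\eta$, and $0$ otherwise. Their divergence in either order is $\frac\eta2(g(1)+g(-1))$. Let the expert be one of the two. For $\eta\ll1/n$, the learner returns the other with probability more than $1/3$ in one of the two cases. Hence $g(\pm1)<\infty$.

If $g'(0+)>0$, then $g(x)\asymp|x|$ and $f$ is regular. From now on, assume $g'(0)=0$.

**An inequality for means.** Let $\rho>0$ be a two-valued random variable with rational probabilities and mean $\bar\rho$. We claim that for every $\theta>0$,
$$
\mathbb E\,\varphi(\rho,\bar\rho)\le C\,\mathbb E\,\varphi(\rho,\theta). \tag{6}
$$
Use hidden labels $\rho_i$ with the frequencies of $\rho$. For small $w$, let $\pi_+$ give the actions $(+,-)$ probabilities $(\theta w,\bar\rho w)$, and let $\pi_-$ give them $(\bar\rho w,\theta w)$. In the first instance, the expert gives them $(\rho_iw,\bar\rho w)$. Since $g'(0)=0$, action $0$ contributes $o(w)$, so
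$$
D_f(P^\star,P^{\pi_+})=w\,\mathbb E\,\varphi(\rho,\theta)+o(w),\qquad D_f(P^\star,P^{\pi_-})\ge w\,\mathbb E\,\varphi(\rho,\bar\rho).
$$
The second instance exchanges $+$ and $-$. With fresh labels, the two instances generate the same data. So for large $M$, in one of them and for some assignment, the learner returns the policy of the opposite sign with probability more than $1/3$. That policy must satisfy (2). Letting $\gamma\to0$ and then $w\to0$ proves (6).

**Approximate symmetry.** For $|x|<1$, apply (6) with $\rho=1\pm x$ equally likely and $\theta=1-x$. This gives $\varphi(1-x,1)\le Cg(x)$. Also $\varphi(1-x,1)=\frac{2-x}2\,g\big(\frac{-x}{2-x}\big)\ge\frac12g(-x/3)$. Since $g(x/3)\le g(x)$, we obtain
$$
\Phi(x/3)\le2Cg(x), \tag{7}
$$
which extends to $x=\pm1$ by continuity.

**Doubling.** Let $\rho=1+x$ with rational probability $\lambda\le\frac12$, and $\rho=1-x$ otherwise. Take $\theta=\sqrt{1-x^2}$ and put $x'=x/(1+\sqrt{1-x^2})$. The right side of (6) is at most $\frac32C\Phi(x')$. The left side is at least $\lambda(1+\lambda x)\,g\big(\frac{(1-\lambda)x}{1+\lambda x}\big)$. Using both signs of $x$,
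$$
\Phi\Big(\frac{1-\lambda}{1+\lambda}\,x\Big)\le\frac{3C}\lambda\,\Phi(x')\qquad(0<x<1). \tag{8}
$$

The zero set of $\Phi$ in $[0,1]$ is an interval $[0,z]$ with $z<1$. If $z>0$, choose $x$ with $x'=z$. Then $x>z$, and (8) fails for small $\lambda$. So $\Phi$ is positive on $(0,1]$.

With $\lambda=1/7$, (8) gives $\Phi(3x/4)\le21C\,\Phi(3x/5)$ for $x\le1/2$. Iterating shows that $\Phi$ is doubling near zero. Since $\Phi$ is positive and bounded, it is doubling on all of $(0,1]$. Now (7) gives $g\asymp\Phi$, so $f$ is regular. ∎

### D.3 Proof of Corollary 4.3

Here $\Phi(x)=|x|^p$ and $K=2^p$. Let $A=\min\{2H,p^2/(p-1)\}$. The triangle inequality and Lemma B.2(2) show that $A^p\Phi$ dominates $\Phi$. Proposition C.3 gives $C_H(D_p)\le50\cdot2^{8p}A^p$, which is the upper bound.

For $p\le2$, Theorem 4.1 gives $C_H(D_p)\gtrsim m:=\min\{H,1/(p-1)\}$. Since $m^{1-1/p}\le m^{p-1}\le e^{1/e}$, we have $m^{1/p}\gtrsim m$.

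For $p>2$, padding lets us assume $H-1\le p$. Apply Lemma D.1 with $V=\epsilon c_1(-1)^J$, where $J\ge1$ is the largest index with $c_2=\dots=c_J=1$. On the event $J=N$, which has probability $4^{-(H-1)}$, we have for $j\ge1$
$$
V_j=\epsilon c_1(-1)^j\theta_j,\qquad\theta_N=1,\qquad\theta_{j-1}=\tfrac12(1-\theta_j)\in[0,1].
$$
Each of the $H-1$ even increments equals $\epsilon c_1(1+\theta_j)/2$. Up to $O(\epsilon^2)$, their sum is $1+V-L$. Letting $\epsilon\to0$ yields
$$
2^{4p}C\ge4^{-(H-1)}\Big(\frac{H-1}2\Big)^p.
$$
Hence $C^{1/p}\ge(H-1)/128$. Together with $C\ge1$, this gives the lower bound. ∎

### D.4 Proof of Theorem 5.1

If $D_f$ is equivalent to $D_{\mathsf H}^2$, then (1) gives a finite factor.

Conversely, suppose likelihood-ratio learners achieve a factor $C$. By Theorem 4.2, $f$ is $K$-regular for some $K$. Take $H=1$ and fix distinct $s,t\in(0,\frac12]$.

The contexts are the pairs $(y,z)\in\{s,t\}^2$. In context $(y,z)$, the policy $\pi_\pm$ gives the two actions probabilities
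$$
\frac{z(1\pm y)}{y+z}\qquad\text{and}\qquad\frac{y(1\mp z)}{y+z}.
$$
The likelihood ratio is $\pi_+/\pi_-=(1+x)/(1-x)$, where $x=y$ for the first action and $x=-z$ for the second. The learner therefore sees only $x$.

In the first instance, the contexts $(s,s),(t,s),(t,t)$ have masses $u,w,v$ that sum to one and satisfy
$$
us=w\,\frac{t(1-s)}{s+t},\qquad vt=w\,\frac{s(1+t)}{s+t}.
$$
The expert follows $\pi_+$ in the first two contexts and $\pi_-$ in the third. The two equations say exactly that $\Pr(x=s)=\Pr(x=-s)$ and $\Pr(x=t)=\Pr(x=-t)$. Moreover,
$$
D_\Phi(P^\star,P^{\pi_+})=v\Phi(t),\qquad D_\Phi(P^\star,P^{\pi_-})\ge u\Phi(s),\qquad\frac uv\ge\frac{t^2}{3s^2}.
$$

The second instance exchanges the two coordinates of the context, the two actions, and the two policies. This sends $x$ to $-x$, so the law of $x$ is unchanged. In one of the instances, the learner returns the policy of the opposite sign with probability at least $1/2$. Letting $\gamma\to0$ in (2) gives
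$$
\frac{\Phi(s)}{s^2}\le3KC\,\frac{\Phi(t)}{t^2}.
$$
As $s$ and $t$ were arbitrary, regularity gives $g(x)\asymp x^2$ on $[-1,1]$. ∎

## E Proofs from Section 6

### E.1 Proof of Proposition 6.1

Let $\Phi_1,\Phi_2$ be the two profiles. By inequivalence, for every $R$ there are $s,t\in(0,1]$ with $\Phi_1(s)\Phi_2(t)\ge R^2\Phi_2(s)\Phi_1(t)$. Take two contexts with masses $u,v$ such that $u\Phi_1(s)=Rv\Phi_1(t)$. Then $v\Phi_2(t)\ge Ru\Phi_2(s)$.

The expert always tosses a fair coin. The policy $\pi_1$ deviates only in the first context, with probabilities $(1\pm s)/2$. The policy $\pi_2$ deviates only in the second, with probabilities $(1\pm t)/2$. Up to regularity constants, their errors in $D_{f_i}$ are $u\Phi_i(s)$ and $v\Phi_i(t)$. So $\pi_1$ is suboptimal by a factor $\gtrsim R$ for $f_1$, and $\pi_2$ is suboptimal by a factor $\gtrsim R$ for $f_2$. ∎

### E.2 Online Truncation

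A *flow* is a sequence of functions $U_h(s_1,a_1,\dots,s_h,a_h)$, with $U_0$ constant, such that the uniform average of $U_h$ over $a_h$ always equals $U_{h-1}$.

In the rest of this appendix, $\mathbb E$ refers to the uniform policy in the true environment. Every flow is then a martingale, whatever that environment is. The likelihood ratio of a policy to the uniform policy is a nonnegative flow starting at $1$. Conversely, every nonnegative flow starting at $1$ defines a policy.

**Lemma E.1.** Let $b\ge0$ and $U$ be flows with $U_0=0$. There is a flow $W$, with $W_0=0$ and $|W_h|\le3b_h$, such that in every environment
$$
\mathbb E|U_H-W_H|\le15\,\mathbb E(|U_H|-b_H)_+.
$$

**Proof.** We define $W$ recursively, and write $R=U-W$. Let $\tau$ be the first $h$ with $|U_h|>2b_h$ or $|R_h|>b_h$, and $\tau=\infty$ if there is none. We set $b_h/b_{h-1}=0$ when $b_{h-1}=0$.

For $1\le h\le\tau$, start from
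$$
V_h=U_h-R_{h-1}\,b_h/b_{h-1},
$$
whose average over $a_h$ is $W_{h-1}$. Clip each entry to $[-3b_h,3b_h]$. Then move entries within these intervals, all in one direction, until the average is again $W_{h-1}$. This is possible because $|W_{h-1}|\le3b_{h-1}$. Call the result $W_h$. For $h>\tau$, set $W_h=W_{h-1}b_h/b_{h-1}$. This defines a flow with $|W_h|\le3b_h$.

For $h\le\tau$ we have $|R_{h-1}|\le b_{h-1}$, so clipping moves each entry by at most $(|U_h|-2b_h)_+$. On average, the readjustment moves entries by no more than the clipping did. Therefore
$$
\operatorname{avg}_{a_h}|R_h|\le|R_{h-1}|+2\operatorname{avg}_{a_h}(|U_h|-2b_h)_+. \tag{9}
$$

Let $\eta=\mathbb E(|U_H|-b_H)_+$ and $\tau'=\tau\wedge H$. The process $(|U_h|-b_h)_+$ is a submartingale, so its expectation at $\tau'$ is at most $\eta$. Also $(|U_h|-2b_h)_+=0$ for $h<\tau$. Summing (9) thus gives $\mathbb E|R_{\tau'}|\le2\eta$.

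On the event $\{\tau\le H\}$, we have $b_\tau\le(|U_\tau|-b_\tau)_++|R_\tau|$. Hence
$$
\mathbb E[b_H\mathbf 1\{\tau\le H\}]=\mathbb E[b_{\tau'}\mathbf 1\{\tau\le H\}]\le3\eta.
$$
On this event $|R_H|\le(|U_H|-b_H)_++4b_H$, and off it $R_H=R_{\tau'}$. Altogether, $\mathbb E|R_H|\le\eta+12\eta+2\eta$. ∎

### E.3 Combining Policies across Scales

Let $t_k=2^{-k-5}$, and define the *excess error at scale $t$* by
$$
\mathcal E_t(\pi)=\sum_o\big(|P^\pi(o)-P^\star(o)|-tP^\star(o)\big)_+.
$$

**Lemma E.2.** From policies $\pi_0,\dots,\pi_m$ alone, one can construct a policy $\hat\pi$ such that, for every environment, expert and $K$-gauge $\Phi$,
$$
D_\Phi(P^\star,P^{\hat\pi})\le K^8\Big(\Phi(t_m)+35\sum_{k=0}^m\frac{\Phi(t_k)}{t_k}\,\mathcal E_{t_k}(\pi_k)\Big).
$$

**Proof.** Let $L^k$ and $L^\star$ be the flows of $\pi_k$ and $\pi^\star$. For $1\le k\le m$, apply Lemma E.1 to $U^k=L^k-L^{k-1}$ and $b=6t_kL^0$, obtaining $W^k$. Put
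$$
\hat L=L^0+\sum_{k=1}^mW^k.
$$
Since $\sum_k|W^k|\le18t_0L^0\le L^0$, this is a nonnegative flow starting at $1$. Let $\hat\pi$ be its policy.

From now on, all flows are evaluated at time $H$. Let $\Delta_k=(|L^k-L^\star|-t_kL^\star)_+$ and $e_k=\mathbb E\Delta_k=\mathcal E_{t_k}(\pi_k)$. We have $(L^\star-2L^0)_+\le2\Delta_0$ and $t_{k-1}=2t_k$, so
$$
(|U^k|-6t_kL^0)_+\le\Delta_k+\Delta_{k-1}+6t_k\Delta_0.
$$
Lemma E.1 then gives $\mathbb E|U^k-W^k|\le15(e_k+e_{k-1}+6t_ke_0)$.

For each $0\le j\le m$,
$$
\hat L-L^\star=(L^j-L^\star)-\sum_{1\le k\le j}(U^k-W^k)+\sum_{k>j}W^k.
$$
The last sum is at most $18t_jL^0\le18t_j(2L^\star+\Delta_0)$ in absolute value. Therefore
$$
\mathcal E_{37t_j}(\hat\pi)\le e_j+30\sum_{k\le j}e_k+108t_0e_0\le35\sum_{k\le j}e_k. \tag{10}
$$

Now let $\sigma_j=\Phi(t_j)/t_j$ for $j\le m$, and $\sigma_{m+1}=0$. This sequence is nonincreasing. Let $x=|\hat L-L^\star|/(\hat L+L^\star)$. Trajectories with $x<74t_m$ contribute at most $K^7\Phi(t_m)$ to $D_\Phi$.

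For any other trajectory, let $j$ be the least index with $74t_j\le x$. Then $x<148t_j$, so $\Phi(x)/x\le K^8\sigma_j$. For $i\ge j$ we also have $37t_iL^\star\le|\hat L-L^\star|/2$. By (4),
$$
\varphi_\Phi(\hat L,L^\star)\le K^8\sum_{i=0}^m(\sigma_i-\sigma_{i+1})\big(|\hat L-L^\star|-37t_iL^\star\big)_+.
$$
Take expectations, apply (10), and exchange the two sums. ∎

### E.4 Proof of Theorem 6.2

Let $\alpha=2\log(4n|\Pi|/\delta)/n$. If $\alpha\ge1$, then $\omega_\Phi(\alpha)=\Phi(1)$ and the claim is trivial. Otherwise let $m=\lfloor\frac12\log_2(1/\alpha)\rfloor$. Then $m+1\le n$ and $m+1\lesssim\log(2n)$.

**The learner.** Put $q=1+\log_2K\ge2$ and
$$
\psi_k(x)=\int_0^{|x|}\min\{1,(v/t_k)^{q-1}\}\,dv.
$$
This is a $2K$-gauge, and $\psi_k(x)\le\min\{|x|,|x|^q/t_k^{q-1}\}\le x^2/t_k$. In particular, $\omega_{\psi_k}(\alpha)\le\alpha/t_k$. The terms defining $\psi_k^+$ at least halve at each step once $2^{-i}\le t_k$, so
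$$
\psi_k^+\le(m+7)\psi_k\qquad(k\le m). \tag{11}
$$

For each $0\le k\le m$, run Proposition C.3 with the gauge $\psi_k$, the dominating gauge $c_{2K}\psi_k^+$, and failure probability $\delta/n$. Call the output $\pi_k$. Return the policy that Lemma E.2 builds from $\pi_0,\dots,\pi_m$. This procedure depends on $K$ but not on $f$.

**Error at each scale.** If $|a-b|>t_kb$, then $x=|a-b|/(a+b)\ge t_k/3$, and so $\psi_k(x)/x\ge3^{1-q}/q$. By (4), $\mathcal E_{t_k}(\pi)\lesssim_KD_{\psi_k}(P^\star,P^\pi)$. Hence, with probability at least $1-\delta$, all $k\le m$ satisfy
$$
\mathcal E_{t_k}(\pi_k)\lesssim_K\min_{\pi\in\Pi}D_{\psi_k^+}(P^\star,P^\pi)+\frac\alpha{t_k}.
$$
Work on this event. Fix any $K$-regular $f$, and let $\sigma_k=\Phi(t_k)/t_k$. Lemma E.2 gives
$$
D_\Phi(P^\star,P^{\hat\pi})\lesssim_K\min_{\pi\in\Pi}\sum_{k=0}^m\sigma_kD_{\psi_k^+}(P^\star,P^\pi)+\Phi(t_m)+\sum_{k=0}^m\frac{\alpha\,\Phi(t_k)}{t_k^2}. \tag{12}
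$$

**The approximation term.** For $x\in(0,1]$,
$$
\sum_k\sigma_k\psi_k(x)\le x\sum_{t_k<x}\sigma_k+\sum_{t_k\ge x}\Phi(t_k)(x/t_k)^q.
$$
The first term on the right is at most $\min\{\Phi^+(x),(m+1)\Phi(x)\}$. In the second, the scale $t_k\in[2^ix,2^{i+1}x)$ contributes at most $K^{i+1}(2K)^{-i}\Phi(x)$. Thus
$$
\sum_k\sigma_k\psi_k\le\big(\min\{2\ell,m+1\}+2K\big)\Phi.
$$
The map $\Psi\mapsto\Psi^+$ is linear and monotone, and $\Phi^+\le2\ell\Phi$. This gives $\sum_k\sigma_k\psi_k^+\lesssim_K\ell^2\Phi$ when $\ell<\infty$. Using (11) instead gives $\sum_k\sigma_k\psi_k^+\lesssim_K(m+1)^2\Phi$. So the first term of (12) is $\lesssim_K\min\{\ell,\log(2n)\}^2\,\mathrm{OPT}_f$.

**The statistical terms.** For $k\le m$, take the random variable that equals $2^{-k}$ with probability $4^k\alpha\le1$ and is zero otherwise. It shows that $4^k\alpha\,\Phi(2^{-k})\le\omega_\Phi(\alpha)$. Hence each term of the last sum in (12) is at most $2^{10}\omega_\Phi(\alpha)$. Also $t_m^2\le\alpha$, so $\Phi(t_m)\le\omega_\Phi(\alpha)$. These terms total $O(\log(2n)\,\omega_\Phi(\alpha))$, which completes the proof. ∎
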